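# Model-Free Communication Design for Dynamically Decoupled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of a large network generally requires each agent to hear from all the others. Sparse communication patterns can be designed from a model of the agents, but when controllers are learned from data, the links may have to be chosen before a model is available. In this paper, we ask how many partners an agent needs, and whether they can be chosen without knowing the dynamics. We consider identical dynamically decoupled linear agents with independent disturbances and a Laplacian cost on an arbitrary weighted graph. We give a local algorithm that reads only this graph and assigns at most $k$ partners to each agent. For every agent model, these links support a dynamic controller whose expected cost is at most $(k+2)/(k+1)$ times the centralized Linear Quadratic Regulator cost. The constant is optimal for every $k$, even if the model is known and nonlinear policies are allowed. For communication within $r$ hops, we show that the worst-case ratio is exactly $(2r+2)/(2r+1)$ under equal disturbance covariances, and that it is $1+\Theta(r^{-3})$ over unweighted graphs of unrestricted degree.

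## I. INTRODUCTION

In a team of vehicles or robots, the members are often physically independent and interact only through a shared objective. Communication then serves to improve performance, and each link has a price. A basic design problem is to decide which links are worth having.

The locality of optimal controllers has a long history. Spatial decay of the optimal gain was established for spatially invariant systems in [1], and structured Linear Quadratic Regulator (LQR) design for identical decoupled agents was developed in [2]. Quantitative guarantees on general graphs came later. The loss from truncating the gain to $r$ hops was bounded in [3], [4], and [5] recently bounded the range and memory needed by dynamic controllers. These works allow coupled, non-identical dynamics and obtain exponential rates. However, their constants depend on norms and stability margins of the model, and on the growth or size of the graph. Links can also be selected by numerical optimization for a given model [6], [7]. Spectral sparsification gives multiplicative guarantees with few links in total for first-order consensus networks [8].

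Our question comes from the work of Alemzadeh and Mesbahi [9]. There, identical agents with unknown dynamics run $Q$-learning [10] on a Laplacian cost, and it is argued that each learns the LQR gain of an isolated agent. Learning uses every edge of the graph, while the final controller uses none. It is natural to ask what lies between: *how many partners does an agent need in order to be nearly optimal for the network, and can they be selected while the dynamics are unknown?*

We answer this question exactly. With $k$ partners per agent the worst-case ratio to the centralized cost is $(k+2)/(k+1)$, and one choice of partners meets this bound for all models simultaneously. We also determine the worst-case ratio for $r$-hop communication. For this class of systems, the results remove the dependence on the model and on graph growth or size in [3]–[5], and they come with matching lower bounds. We are not aware of an earlier guarantee of this kind. For a fixed model on graphs of polynomial growth, the exponential rates of [3], [5] remain better at very small tolerances.

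Several of our tools are borrowed. The modal decomposition is standard [1], [2]. The controller superposes one response per disturbance source, as in [11], [12]. Partners are selected by a divisible sandpile [13], computed by the pivoting method of [14]. The resulting resolvent estimate is a finite version of Hopf's maximal inequality, proved in the manner of the filling scheme [15]. At a fixed resolvent parameter, discarding small entries is familiar from local PageRank methods [16]. One proof uses the matrix-forest theorem [17].

Notation is collected in §II and the problem is formulated in §III. The controller, the algorithm and the proofs appear in §IV. An example is worked out in §V, and §VI lists open directions.

## II. MATHEMATICAL PRELIMINARIES

We write $e_j$ for the $j$th coordinate vector, $\mathbf 1$ for the vector of ones and $\otimes$ for the Kronecker product. Let $\mathcal G$ be an undirected graph on $\mathcal V=\{1,\dots,N\}$ with positive edge weights $w_{ij}$ and Laplacian $\mathcal L$. We set $w_{ij}=0$ for non-edges. We take $\mathcal G$ to be connected, since components can be treated separately. Distances are counted in hops.

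For $S\subseteq\mathcal V$, the principal submatrix of $\mathcal L$ on $S$ is $\mathcal L_S$; its diagonal retains the full weighted degrees. Vectors indexed by $S$ are extended by zero when needed. If $\sigma>0$, or if $\sigma=0$ and $S\ne\mathcal V$, then $\mathcal L_S+\sigma I$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative.

For $\sigma>0$ and $j\in S$, define
$$
\Omega^S=\sigma(\mathcal L_S+\sigma I)^{-1},\qquad \Omega=\Omega^{\mathcal V},\qquad g_j(S)=1-\Omega^S_{jj},
$$
suppressing the dependence on $\sigma$. The matrix $\Omega$ is symmetric with positive entries, and
$$
\Omega\mathbf 1=\mathbf 1,\qquad \Omega\mathcal L=\sigma(I-\Omega). \tag{1}
$$
Completing the square gives
$$
\sigma g_j(S)=\min_{\operatorname{supp}y\subseteq S}\ \big(y^\top\mathcal Ly+\sigma\|y-e_j\|^2\big), \tag{2}
$$
with minimizer $\Omega^Se_j$. Hence $g_j(S)$ is nonnegative and nonincreasing in $S$.

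A *rooted spanning forest* is a spanning forest with one marked node in each tree. Draw one with probability proportional to the product of $w_{il}/\sigma$ over its edges $\{i,l\}$. The matrix-forest theorem [17] states that $\Omega_{ij}$ is the probability that $i$ lies in a tree rooted at $j$. Given the edges, each root is uniform in its tree. Thus, if $\mathcal T_j$ is the tree containing $j$ and $|\mathcal T_j|$ is its number of nodes,
$$
\Omega_{ij}=\mathbb E\left[\frac{\mathbb 1\{i\in\mathcal T_j\}}{|\mathcal T_j|}\right]. \tag{3}
$$

## III. PROBLEM SETUP

### A. Distributed LQR with Limited Communication

Agent $i$ has state $x^{(i)}_t\in\mathbb R^n$, input $u^{(i)}_t\in\mathbb R^m$ and dynamics
$$
x^{(i)}_0=\xi^{(i)}_0,\qquad x^{(i)}_{t+1}=Ax^{(i)}_t+Bu^{(i)}_t+\xi^{(i)}_{t+1}.
$$
With stacked vectors $\tilde x_t,\tilde u_t$ and $M=I+\mathcal L$, the cost is
$$
J=\mathbb E\sum_{t\ge0}\gamma^t\Big[\tilde x_t^\top(M\otimes Q)\tilde x_t+\tilde u_t^\top(I\otimes R)\tilde u_t\Big]. \tag{4}
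$$
Here $(A,B)$ is stabilizable, $Q\succeq0$, $R\succ0$ and $0<\gamma\le1$. The disturbances $\xi^{(i)}_t$ have zero mean and are independent across agents and times, and
$$
\Sigma_i=\sum_{t\ge0}\gamma^t\operatorname{Cov}\big(\xi^{(i)}_t\big)
$$
is finite. A *model* consists of $(A,B,Q,R,\gamma)$ and the disturbance laws. It has *equal covariances* if $\Sigma_1=\dots=\Sigma_N$. With unit weights and no disturbances after time $0$, this is the problem of [9] with random initial states.

A *communication graph* $\mathcal H$ is any undirected graph on $\mathcal V$. Let $S_j$ consist of $j$ and its neighbors in $\mathcal H$, which we call its *partners*. At each step the agents measure their own states, exchange messages once along $\mathcal H$, and act.

For lower bounds we allow more. In an *$\mathcal H$-policy*, $u^{(i)}_t$ is any measurable function of the current disturbances $\xi^{(j)}_t$, $j\in S_i$, and of all earlier disturbances in the network. This includes every protocol of the type just described, with arbitrary messages and memory. Let $J^*(\mathcal H)$ be the infimum of (4) over $\mathcal H$-policies. The centralized optimum $J^*$ corresponds to the complete graph.

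### B. Centralized and Restricted LQR

Consider one agent with weights $(\mu Q,R)$, where $\mu>0$. Let $P_T(\mu)$ be its optimal cost matrix over $T$ steps with zero terminal cost. By standard LQR theory, $P_T(\mu)$ increases to a finite limit $P(\mu)$. The infinite-horizon cost $x^\top P(\mu)x$ is attained by $u=-K(\mu)x$, where
$$
K(\mu)=\gamma\big(R+\gamma B^\top P(\mu)B\big)^{-1}B^\top P(\mu)A .
$$

Now hold all agents outside $S$ at the origin. The remaining problem has state weight $M_S\otimes Q$. It decouples in an orthonormal eigenbasis $M_S=\sum_\ell\mu_\ell\phi_\ell\phi_\ell^\top$, so its optimal gain is
$$
K_S=\sum_\ell\phi_\ell\phi_\ell^\top\otimes K(\mu_\ell).
$$
Under this gain, the disturbances of agent $j\in S$ contribute the expected cost
$$
c_j(S)=\sum_\ell(e_j^\top\phi_\ell)^2\operatorname{tr}\big(\Sigma_jP(\mu_\ell)\big). \tag{5}
$$
In particular,
$$
J^*=\sum_jc_j(\mathcal V). \tag{6}
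$$
Indeed, $K_{\mathcal V}$ attains this value, and the optimal finite-horizon costs increase to it by monotone convergence.

## IV. MODEL-FREE COMMUNICATION DESIGN

### A. Distributed Controller

Fix $\mathcal H$. Each agent $j$ manages the effect of its own disturbances, using the actuators in $S_j$. It stores a vector $\hat z^{[j]}_t$ with one block $\hat z^{[j]}_{t,i}\in\mathbb R^n$ for each $i\in S_j$, initially zero. At time $t$ it computes
$$
\begin{aligned}
\hat\xi^{(j)}_t&=x^{(j)}_t-\sum_{i\in S_j}\hat z^{[i]}_{t,j}, &
z^{[j]}_t&=\hat z^{[j]}_t+e_j\otimes\hat\xi^{(j)}_t,\\
v^{[j]}_t&=-K_{S_j}z^{[j]}_t, &
\hat z^{[j]}_{t+1}&=(I\otimes A)z^{[j]}_t+(I\otimes B)v^{[j]}_t .
\end{aligned} \tag{7}
$$
It sends the blocks $v^{[j]}_{t,i}$ and $\hat z^{[j]}_{t+1,i}$ to partner $i$, and then applies $u^{(j)}_t=\sum_{i\in S_j}v^{[i]}_{t,j}$. We denote the cost of this controller by $J(\mathcal H)$.

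The first line of (7) gives $x^{(j)}_t=\sum_{i\in S_j}z^{[i]}_{t,j}$. Substitution into the dynamics yields $\hat\xi^{(j)}_{t+1}=\xi^{(j)}_{t+1}$, and also $\hat\xi^{(j)}_0=\xi^{(j)}_0$. Thus $(z^{[j]},v^{[j]})$ is the optimal trajectory of the problem restricted to $S_j$, driven by $\xi^{(j)}$ alone. These trajectories are independent and have zero mean. The cross terms in (4) vanish, and
$$
J^*(\mathcal H)\le J(\mathcal H)=\sum_jc_j(S_j). \tag{8}
$$

**Remark 1.** Suppose $\gamma=1$ and $(A,Q^{1/2})$ is detectable. Then every $A-BK(\mu)$ is stable. Since $\hat\xi_{t+1}=\xi_{t+1}$ from any initial controller state, the closed loop is internally stable. For stationary noise, (6) and (8) also give the long-run average costs, with $\Sigma_j$ replaced by the one-step covariance. All upper bounds below therefore hold for that criterion too.

The next lemma removes the model from the problem. For $\sigma>1$, put
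$$
\psi_j(S)=1+(\sigma-1)g_j(S).
$$
The *test model* with parameter $\sigma$ is given by $s=\sigma-1$ and
$$
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=I_2,\quad Q=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad R=sI_2,\quad\gamma=1 .
$$
Its initial states are $x^{(i)}_0=(a_i,0)^\top$ with independent standard normal $a_i$, and there are no later disturbances. It is controllable and observable, and has equal covariances.

**Lemma 1.** *Fix $\mathcal G$, $\mathcal H$ and $C\ge1$.*

*(a) If $\psi_j(S_j)\le C\psi_j(\mathcal V)$ for all $j$ and all $\sigma>1$, then $J(\mathcal H)\le CJ^*$ for every model.*

*(b) If $\sum_j\psi_j(S_j)\le C\sum_j\psi_j(\mathcal V)$ for all $\sigma>1$, then $J(\mathcal H)\le CJ^*$ for every model with equal covariances.*

*(c) For the test model, $J^*(\mathcal H)=\frac s\sigma\sum_j\psi_j(S_j)$.*

*Proof.* Consider one undisturbed agent over $T$ steps, starting from $x$. Stack the vectors $\gamma^{t/2}R^{1/2}u_t$ into $\bar u$. The stacked vectors $\gamma^{t/2}Q^{1/2}x_t$ then equal $Fx+G\bar u$, for matrices $F,G$ independent of $\mu$. Hence
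$$
x^\top P_T(\mu)x=\min_{\bar u}\big(\mu\|Fx+G\bar u\|^2+\|\bar u\|^2\big)=x^\top F^\top(\mu^{-1}I+GG^\top)^{-1}Fx .
$$
Diagonalizing $GG^\top$, with eigenvalues $\theta_p\ge0$, gives
$$
\operatorname{tr}\big(\Sigma_jP_T(\mu)\big)=\sum_p\beta_{jp}\frac{\mu}{1+\theta_p\mu},
$$
where $\beta_{jp}\ge0$ depends on $j$ only through $\Sigma_j$. So (5), with $P_T$ in place of $P$, equals
$$
\sum_p\beta_{jp}\big[M_S(I+\theta_pM_S)^{-1}\big]_{jj}.
$$
If $\theta_p=0$, the bracketed entry is $M_{jj}\geq 0$ and does not depend on $S$. Otherwise set $s=1/\theta_p$ and $\sigma=1+s$. The entry is then
$$
s-s^2\big[(M_S+sI)^{-1}\big]_{jj}=\frac s\sigma\,\psi_j(S). \tag{9}
$$
Apply the hypothesis of (a) or (b) for each $p$, sum, and let $T\to\infty$. By (6) and (8), this proves (a) and (b).

For (c), take an $\mathcal H$-policy of finite cost, and let $b_i$ be the second entry of $u^{(i)}_0$. Then
$$
J\ge\mathbb E\big[(a+b)^\top M(a+b)+s\|b\|^2\big],
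$$
with equality if all other input entries are zero. Define $y^j=\mathbb E[a_j(a+b)]$. If $i\notin S_j$, then $a_i+b_i$ is independent of $a_j$, so $y^j$ is supported on $S_j$. The $a_j$ are orthonormal, and Bessel's inequality gives
$$
J\ge\sum_j\big(y^{j\top}My^j+s\|y^j-e_j\|^2\big).
$$
The minimum of the $j$th term over vectors supported on $S_j$ is (9) with $S=S_j$. Taking the minimizers $y^j$ and $b=\sum_ja_j(y^j-e_j)$ gives an $\mathcal H$-policy that attains equality. ∎

The second lemma bounds the *relative* loss from restricting to $S$ by a single resolvent entry.

**Lemma 2.** *For $j\in S\ne\mathcal V$ and $\sigma>0$,*
$$
g_j(S)-g_j(\mathcal V)\le g_j(S)\max_{i\notin S}\Omega_{ij}.
$$

*Proof.* Let $y=\Omega^Se_j\ge0$, extended by zero. Then
$$
(\mathcal L+\sigma I)y=\sigma(e_j-\omega),
$$
where $\omega$ vanishes on $S$ and $\omega_i=\sigma^{-1}\sum_{l\in S}w_{il}y_l\ge0$ for $i\notin S$. Summing the entries gives
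$$
\mathbf 1^\top\omega=1-\mathbf 1^\top y\le1-y_j=g_j(S).
$$
Moreover $y=\Omega(e_j-\omega)$. Therefore $g_j(S)-g_j(\mathcal V)=\Omega_{jj}-y_j=\sum_{i\notin S}\Omega_{ji}\omega_i$, and the claim follows. ∎

### B. Main Results

By Lemma 2, we need a sparse graph that contains all large entries of $\Omega$. It must do so for every $\sigma$ at once, because an unknown model may involve any values of $\sigma$. Fix an integer $k\ge0$. If $N\le k+1$, let $\mathcal H_k$ be the complete graph. Otherwise it is built as follows.

---

**Algorithm 1** Model-free selection of partners

1. **For each agent** $j=1,\dots,N$:
2. &emsp; Initialize $D=\{j\}$.
3. &emsp; Solve $\mathcal L_Dh=(k+2)e_j-\mathbf 1$ for $h\in\mathbb R^D$.
4. &emsp; For $i\notin D$, compute the load $\nu_i=\sum_{l\in D}w_{il}h_l$.
5. &emsp; If some such $\nu_i>1$, add one such $i$ to $D$ and return to step 3.
6. &emsp; Set $D_j=D$.
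7. **Output** $\mathcal H_k$, which links distinct $i,j$ when $i\in D_j$ and $j\in D_i$.

---

In words, agent $j$ releases $k+2$ units of mass. Every node keeps at most one unit and passes the excess along its edges in proportion to their weights. Agent $j$ nominates the nodes that overflow, and a link is installed when the nomination is mutual.

**Theorem 1.** *Let $k\ge0$.*

*(a) For every weighted graph $\mathcal G$, the graph $\mathcal H_k$ has maximum degree at most $k$ and links only agents within $k$ hops. For every model,*
$$
J(\mathcal H_k)\le\frac{k+2}{k+1}\,J^* .
$$

*(b) For every $C<\frac{k+2}{k+1}$, there are a weighted graph and a test model such that $J^*(\mathcal H)>CJ^*$ for all $\mathcal H$ of maximum degree at most $k$.*

*Proof.* (a) The case $N\le k+1$ is immediate, so let $N\ge k+2$. We first show that $h\ge0$ and $|D|\le k+1$ at every execution of step 3. In particular $D\neq\mathcal V$, so that step is well defined. Both properties hold initially, when $h_j=(k+1)/\mathcal L_{jj}$.

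Suppose they hold for $D$. Extend $h$ by zero and set $\nu_i=1$ for $i\in D$. Then $\nu\ge0$ and
$$
\mathcal Lh=(k+2)e_j-\nu . \tag{10}
$$
Summing the entries gives $\sum_{i\notin D}\nu_i=k+2-|D|$. If some $\nu_i>1$, it follows that $|D|\le k$, so $D'=D\cup\{i\}$ has at most $k+1$ nodes. The next solution $h'$ satisfies
$$
\mathcal L_{D'}(h'-h)=(\nu_i-1)e_i\ge0 .
$$
Hence $h'\ge h\ge0$, which completes the induction.

The loop thus stops after at most $k$ additions. Each added node is adjacent to the current set, so $D_j$ is connected in $\mathcal G$. This proves the claims on degree and distance.

At termination, (10) holds with $0\le\nu\le\mathbf 1$. For any $\sigma>0$, multiply (10) by $\Omega$ and use (1) to obtain
$$
(k+2)\,\Omega e_j=\Omega\nu+\sigma h-\sigma\Omega h .
$$
For $i\notin D_j$ we have $h_i=0$, $(\Omega h)_i\ge0$ and $(\Omega\nu)_i\le1$. Therefore
$$
\Omega_{ij}\le\frac1{k+2}\qquad\text{for all } i\notin D_j\text{ and all }\sigma>0. \tag{11}
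$$
If $i\notin S_j$, then $i\notin D_j$ or $j\notin D_i$. Since $\Omega$ is symmetric, the bound (11) applies in either case. Lemma 2 gives
$$
g_j(S_j)-g_j(\mathcal V)\le\frac{g_j(S_j)}{k+2},\qquad\text{that is,}\qquad g_j(S_j)\le\frac{k+2}{k+1}\,g_j(\mathcal V).
$$
The same inequality follows for $\psi_j$, and Lemma 1(a) applies.

(b) Take any connected graph with $N\ge2$ nodes and all weights equal to $w$. Fix $\sigma$ and let $w\to\infty$. For $S\ne\mathcal V$, the matrix $\mathcal L_S$ is positive definite, so $g_j(S)\to1$. In contrast, $\Omega\to\mathbf 1\mathbf 1^\top/N$, so $g_j(\mathcal V)\to1-1/N$. If exactly $q$ agents have $S_j\ne\mathcal V$, Lemma 1(c) yields
$$
\lim_{\sigma\to\infty}\lim_{w\to\infty}\frac{J^*(\mathcal H)}{J^*}=1+\frac{q}{N(N-1)} . \tag{12}
$$
For $N=k+2$, every $\mathcal H$ of maximum degree at most $k$ has $q=N$, and the limit is $(k+2)/(k+1)$. There are finitely many such $\mathcal H$, so one pair $(\sigma,w)$ works for all of them. ∎

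**Remark 2.** For $k=1$, the algorithm keeps the edges that carry more than half of the weighted degree at both ends. This matching always achieves the ratio $3/2$. For unit weights, an agent of degree at least $k+1$ nominates nobody. Hence a unit-weight network of minimum degree $\delta$ achieves $1+1/\delta$ without communication.

**Remark 3.** The order $1/k$ persists under two relaxations.

First, suppose only the *average* degree of $\mathcal H$ is at most $k\ge1$. For $N=2k+1$ we then have $q\ge N/2$, and the limit in (12) is at least $1+1/(4k)$.

Second, restrict to the unit weights of [9]. On the complete graph with $N=k+2$ and $\sigma=2$, we have $\mathcal L_S+2I=(N+2)I-\mathbf 1\mathbf 1^\top$, so
$$
\psi_j(S)=2-\frac2{N+2}\Big(1+\frac1{N+2-|S|}\Big).
$$
Comparing $|S|\le N-1$ with $|S|=N$ gives $J^*(\mathcal H)/J^*\ge1+1/(6k+15)$ whenever $\mathcal H$ has maximum degree at most $k$.

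We next limit the range of communication instead of the number of partners. Let $\mathcal G^r$ link all pairs within $r$ hops, so that $S_j$ is the ball of radius $r$ around $j$.

**Theorem 2.** *For every $r\ge0$, every weighted graph and every model with equal covariances,*
$$
J(\mathcal G^r)\le\frac{2r+2}{2r+1}\,J^* .
$$
*No smaller constant is valid, even with $J^*(\mathcal G^r)$ on the left. In particular, the worst-case ratio for nearest-neighbor communication is $4/3$.*

*Proof.* Fix $\sigma>0$ and draw the random forest of §II. By (3),
$$
\sum_jg_j(\mathcal V)=\mathbb E\sum_{\mathcal T}\big(|\mathcal T|-1\big), \tag{13}
$$
where the sum runs over the trees of the forest. Lemma 2, the bound $g_j\le1$ and (3) give
$$
g_j(S_j)-g_j(\mathcal V)\le\mathbb E\left[\frac{\mathbb 1\{\mathcal T_j\not\subseteq S_j\}}{|\mathcal T_j|}\right].
$$
This is also true when $S_j=\mathcal V$.

Call a node of a tree $\mathcal T$ *remote* if some node of $\mathcal T$ is more than $r$ hops from it along $\mathcal T$. Let $q(\mathcal T)$ count the remote nodes. Distances in $\mathcal G$ are at most distances in $\mathcal T$, so $\mathcal T_j\not\subseteq S_j$ implies that $j$ is remote. Hence
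$$
\sum_j\big(g_j(S_j)-g_j(\mathcal V)\big)\le\mathbb E\sum_{\mathcal T}\frac{q(\mathcal T)}{|\mathcal T|}. \tag{14}
$$

We claim that a tree with $p$ nodes, $q$ of them remote, satisfies
$$
(2r+1)\,q\le p(p-1). \tag{15}
$$
This is clear if $q=0$ or $p\ge2r+2$. Otherwise the diameter $\Delta$ satisfies $r+1\le\Delta\le p-1\le2r$. Number the nodes of a longest path $0,\dots,\Delta$. The greatest distance from node $l$ to a node of the tree is $\max(l,\Delta-l)$, since otherwise there would be a longer path. So the $2r+1-\Delta$ nodes with $\Delta-r\le l\le r$ are not remote. As $\Delta\le p-1$, this gives $q\le2(p-r-1)$. Now (15) follows from
$$
p(p-1)-2(2r+1)(p-r-1)=(p-2r-1)(p-2r-2)\ge0 .
$$

Combining (13)–(15) gives $\sum_jg_j(S_j)\le\frac{2r+2}{2r+1}\sum_jg_j(\mathcal V)$. The same inequality follows for $\psi_j$, and Lemma 1(b) proves the upper bound.

For sharpness, take the path with $N=2r+2$ nodes. No ball of radius $r$ covers it, so the limit in (12) is $1+1/(2r+1)$. ∎

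The extremal paths above have large weights. For bounded weights, and in particular for the cost of [9], the rate improves to the third power even when degrees are unbounded.

**Theorem 3.** *If all weights are at most $\bar w$, then for every $r\ge0$ and every model,*
$$
J(\mathcal G^r)\le\Big(1+\frac{\bar w}{(r+1)^3}\Big)J^* .
$$
*Conversely, for every $r\ge0$ there are a unit-weight graph and a test model with*
$$
J^*(\mathcal G^r)\ge\Big(1+\frac1{64(r+1)^3}\Big)J^* .
$$

*Proof.* Put $\rho=r+1$. For the upper bound, fix $\sigma>1$ and $j$ with $S_j\ne\mathcal V$. Let $y=\Omega e_j$ and $E(f)=f^\top(\mathcal L+\sigma I)f$. Take $\eta\in\mathbb R^N$ with $\eta_j=0$ and $\eta=1$ outside $S_j$. Products of vectors are entrywise.

The vector $y-\eta y$ is feasible in (2) for $S_j$, and $y$ is the unconstrained minimizer. Thus
$$
\sigma\big(g_j(S_j)-g_j(\mathcal V)\big)\le E(\eta y).
$$
Expanding edge by edge gives
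$$
E(\eta y)=(\eta^2y)^\top(\mathcal L+\sigma I)y+\sum_{\{i,l\}}w_{il}\,y_iy_l(\eta_i-\eta_l)^2 .
$$
The first term equals $\sigma\eta_j^2y_j=0$.

For $0\le \ell\le\rho$, let $\pi_\ell>0$ be the sum of $y_i$ over the nodes at distance $\ell$ from $j$. Set $\alpha_\ell=\sqrt{\pi_\ell\pi_{\ell+1}}$ for $0\le\ell\le r$. Since $\mathbf 1^\top y=1$, we have $\sum_\ell\alpha_\ell\le1$, and convexity gives
$$
Z:=\sum_{\ell=0}^r\alpha_\ell^{-2}\ge\rho^3 .
$$
Let $\eta$ depend only on the distance from $j$, and increase by $\alpha_\ell^{-2}/Z$ from distance $\ell$ to distance $\ell+1$, for $0\le\ell\le r$. Only edges between consecutive distances contribute, so
$$
E(\eta y)\le\bar w\sum_{\ell=0}^r\alpha_\ell^2\Big(\frac{\alpha_\ell^{-2}}Z\Big)^2=\frac{\bar w}Z\le\frac{\bar w}{\rho^3}.
$$
It follows that $\psi_j(S_j)-\psi_j(\mathcal V)\le\bar w/\rho^3$. Since $\psi_j(\mathcal V)\ge1$, Lemma 1(a) gives the upper bound.

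For the lower bound, arrange $2\rho$ layers in a row, each with $d=8\rho^2$ nodes. Join every two nodes in consecutive layers by a unit-weight edge, and take $\sigma=2$. Let $j$ lie in layer $p$. Let $\Lambda$ be the set of layer indices within $r$ of $p$, and let $U\supseteq S_j$ be the union of those layers.

Decompose $e_j$ into its average over layer $p$, which has squared norm $1/d$, and a remainder. The remainder is an eigenvector of both $\mathcal L$ and $\mathcal L_U$, with the same eigenvalue $\mathcal L_{jj}$. On vectors that are constant on layers, these matrices act as $d\mathcal L'$ and $d\mathcal L'_\Lambda$, where $\mathcal L'$ is the Laplacian of the path on $2\rho$ nodes. Therefore
$$
g_j(U)-g_j(\mathcal V)=\frac2d\Big(\big[(d\mathcal L'+2I)^{-1}\big]_{pp}-\big[(d\mathcal L'_\Lambda+2I)^{-1}\big]_{pp}\Big).
$$
The constant eigenvector shows that the first entry is at least $1/(4\rho)$.

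The path has a node exactly $\rho$ steps from $p$, and this node is outside $\Lambda$. By Cauchy–Schwarz, $f_p^2\le\rho\,f^\top\mathcal L'f$ for every $f$ supported on $\Lambda$. Since $[X^{-1}]_{pp}=\max_{f\neq 0}f_p^2/(f^\top Xf)$ for $X\succ0$, the second entry is at most $\rho/d=1/(8\rho)$. Consequently,
$$
\psi_j(S_j)-\psi_j(\mathcal V)\ge g_j(U)-g_j(\mathcal V)\ge\frac1{32\rho^3}.
$$
As $\psi_j(\mathcal V)\le2$, Lemma 1(c) completes the proof. ∎

**Remark 4.** The limits on degree and range can be imposed together. Expand $(\mathcal L_S+\sigma I)^{-1}$ in a Neumann series about its diagonal. This writes $\Omega^S_{jj}$ as a sum over closed walks from $j$ within $S$, with nonnegative weights that do not depend on $S$. So $g_j(S)-g_j(\mathcal V)$ is the weight of the closed walks that leave $S$. A walk that leaves $S\cap S'$ leaves $S$ or $S'$. The per-agent estimates in Theorems 1 and 3 therefore add, giving
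$$
J(\mathcal H_k\cap\mathcal G^r)\le\Big(1+\frac1{k+1}+\frac{\bar w}{(r+1)^3}\Big)J^* .
$$
For unit weights, $O(1/\varepsilon)$ partners within $O(\varepsilon^{-1/3})$ hops thus achieve the ratio $1+\varepsilon$. Both orders are optimal, by Remark 3 and Theorem 3.

### C. Communication and Computational Saving

In Algorithm 1, an agent reads the edges incident to at most $k+1$ nodes and solves at most $k+1$ linear systems of size at most $k+1$. This is done once, and need not be repeated if the dynamics change.

Its gain requires one eigendecomposition of size at most $k+1$, and at most $k+1$ single-agent gains $K(\mu)$. These gains and the predictor in (7) do depend on the model, and must be computed or learned. Online, an agent keeps a controller state of dimension $O((k+1)n)$ and sends at most $k(n+m)$ numbers per step. The network has at most $kN/2$ links, compared with $N(N-1)/2$ for a dense gain. Table I lists the worst-case requirements, none of which depends on $N$.

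| Allowed excess cost | 50% | 20% | 10% | 5% | 1% |
|---|---|---|---|---|---|
| Partners, necessary and sufficient (Theorem 1) | 1 | 4 | 9 | 19 | 99 |
| Hops, necessary and sufficient (Theorem 2) | 1 | 2 | 5 | 10 | 50 |
| Hops, sufficient for unit weights (Theorem 3) | 1 | 1 | 2 | 2 | 4 |

*TABLE I: Communication needed for a prescribed loss relative to centralized LQR.*

## V. EXAMPLE

Consider six vehicles in a row, with unit weights between neighbors. For $k=2$, Algorithm 1 returns
$$
D_1=D_2=\{1,2,3\},\quad D_3=\{2,3,4\},\quad D_4=\{3,4,5\},\quad D_5=D_6=\{4,5,6\}.
$$
The nominations $1\to3$ and $6\to4$ are not returned, so $\mathcal H_2$ is the path itself. Whatever the vehicle dynamics, Theorem 1 guarantees the ratio $4/3$, and Theorem 3 improves it to $9/8$.

For the test model with $\sigma=2$, the costs can be evaluated exactly. By (9), agent $j$ contributes $1-[(\mathcal L_{S_j}+2I)^{-1}]_{jj}$. The isolated-agent gain $K(1)$ applies $b=-a/2$, at cost $(\operatorname{tr}M+N)/4$. Table II compares the results.

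| Controller | Links | Cost | Ratio |
|---|---|---|---|
| Isolated-agent gain $K(1)$ | 0 | $11/2$ | 1.341 |
| Controller (7) on $\mathcal H_0$ | 0 | $13/3$ | 1.057 |
| Controller (7) on $\mathcal H_2$ | 5 | $6-2\left(\frac4{11}+\frac{12}{41}+\frac27\right)$ | 1.004 |
| Centralized LQR | 15 | $3199/780$ | 1 |

*TABLE II: Exact costs for six agents on a path.*

For the same model on a graph of average weighted degree $\bar d$, the isolated-agent gain costs $N(2+\bar d)/4$, whereas $J^*\le N$. The limiting controller of [9] therefore has no graph-independent guarantee for the network cost.

## VI. CONCLUSION

We determined how much communication identical decoupled agents need under a Laplacian cost. With $k$ partners each, the worst-case ratio to centralized LQR is exactly $(k+2)/(k+1)$, and knowing the dynamics does not improve this worst case. With $r$ hops and equal covariances it is exactly $(2r+2)/(2r+1)$, and for unit weights it is $1+\Theta(r^{-3})$.

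Several questions remain. Our guarantees concern expected cost under independent disturbances and use a dynamic controller. We make no claim for worst-case initial states or for static gains. When only the average degree is limited to $k\ge 1$, the worst-case excess lies between $1/(4k)$ and $1/(k+1)$, and the exact value is open. It would also be useful to know how the bounds degrade when the agents are only approximately identical.

## REFERENCES

[1] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Automatic Control*, vol. 47, 2002.

[2] F. Borrelli and T. Keviczky, "Distributed LQR design for identical dynamically decoupled systems," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[3] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control and Optimization*, vol. 61, 2023.

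[4] R. Zhang, W. Li, and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376, 2022.

[5] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[6] F. Lin, M. Fardad, and M. R. Jovanović, "Design of optimal sparse feedback gains via the alternating direction method of multipliers," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[7] J. Noh and S. Han, "Communication architecture co-design for distributed control via system level synthesis," arXiv:2609.15341, 2026.

[8] M. Siami and N. Motee, "Abstraction of linear consensus networks with guaranteed systemic performance measures," arXiv:1709.01150, 2017.

[9] S. Alemzadeh and M. Mesbahi, "Distributed $Q$-learning for dynamically decoupled systems," arXiv:1809.08745, 2018.

[10] S. J. Bradtke, B. E. Ydstie, and A. G. Barto, "Adaptive linear quadratic control using policy iteration," *Proc. American Control Conference*, 1994.

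[11] Y.-S. Wang, N. Matni, and J. C. Doyle, "Localized LQR optimal control," arXiv:1409.6404, 2014.

[12] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," arXiv:1306.0036, 2013.

[13] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Analysis*, vol. 30, 2009.

[14] R. Chandrasekaran, "A special case of the complementary pivot problem," *Opsearch*, vol. 7, 1970.

[15] U. Krengel, *Ergodic Theorems*. de Gruyter, 1985.

[16] R. Andersen, F. Chung, and K. Lang, "Local graph partitioning using PageRank vectors," *Proc. IEEE FOCS*, 2006.

[17] P. Chebotarev and E. Shamis, "The matrix-forest theorem and measuring relations in small social groups," *Automation and Remote Control*, vol. 58, 1997.
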